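# Sharp stability thresholds for leader–node particle filters with parametric hand-offs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A leader node particle filter can save communication by fitting a mixture to its particles whenever the leader changes. Existing weak sense $\mathbb L_p$ bounds suggest that this is harmless if the exact filter is stable. We show that it can destroy convergence, even when the mixture is built from two densities of which one is the exact filter, and we determine where the failure begins. Let $q\in(0,1)$ be the hand-off probability and $D$ the stability constant of the existing bounds. We consider errors conditional on the observations, and finite dictionaries of densities, bounded above and below, whose convex hull contains the exact filter. With enough greedy fitting steps, the time-uniform Monte Carlo rate holds in $\mathbb L_2$ if $q(D-1)<3$, and the constant 3 cannot be increased. We also find the exact threshold for every $\mathbb L_p$ and for time-uniform convergence itself. The last of these lies below $q(D-1)=5$.**

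Keywords: Tracking, particle filtering, mixture approximation, lower bounds.

## I. Introduction

In leader node tracking, one sensor at a time runs a particle filter, and the task passes from sensor to sensor as the target moves. The particle cloud is compressed at each hand-off, either by subsampling it or by fitting a mixture of densities taken from a fixed dictionary.

Oreshkin and Coates [1] bounded the weak sense $\mathbb L_p$ error of both schemes. Their bounds are proportional to a constant $D$ that measures how long the exact filter remembers a perturbation, and they concluded that convergent behaviour should be expected when $D<\infty$. Their parametric bound, however, contains a bias term that measures how well the mixture class fits *the output of the algorithm*. A designer can at best arrange that the class fits *the exact filter*. The natural strengthening of [1] would evaluate the bias at the exact filter, so that a well specified class guarantees convergence.

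We determine how far this strengthening can go. It is true below an explicit critical value of $D$, which depends on the hand-off probability, and false in general above that value. The reason is that a stable filter may amplify a perturbation briefly, while moving it to states where it will be forgotten. A mixture fit can move it back to states where it is amplified again.

### A. Related Work and Contributions

The closest work is [1] and its sequel [2], which proves time-uniform bounds under mixing conditions. Both apply greedy approximation theory [3], [4] to the distributions produced by the approximate filter, and propagate the errors by the method of Del Moral [5]. Boyen and Koller [6] showed that repeated projection of a filter is stable in relative entropy, on average over observations drawn from the model, if each projection incurs a small error. As in [1], [2], our errors are conditional on the observations.

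The underlying mechanism is known in dynamic programming. There, a contraction composed with a least squares fit can diverge even if the solution is representable [7]; see [8] for an analysis of the linear case. Our four-state example is a filtering analogue of the example in [7]. We also use two classical ideas: random multiplicative recursions produce power laws [9], and a projection onto a convex set is the average of the identity and a nonexpansive map [10].

Our contribution is a family of counterexamples, together with an upper bound that matches their threshold for every $p$ and every $q\in(0,1)$. The upper bound is for finite dictionaries, and its bias is evaluated at the exact filter. We know of no earlier threshold of this kind for particle filters with parametric approximation.

### B. Paper Organization

Section II fixes notation. Section III describes the filter and states the results, which are proved in Section IV. Section V discusses their scope, and Section VI concludes.

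## II. Analysis Framework and Terminology

A model consists of an initial law $\eta_0$ on a measurable space $E$, Markov kernels $M_t$, and bounded positive potentials $G_t$. The potentials are the likelihoods of a fixed observation record. Put
$$Q_t(x,dy)=G_{t-1}(x)M_t(x,dy),\qquad Q_{i,t}=Q_{i+1}\cdots Q_t,$$
$$G_{i,t}=Q_{i,t}(1),\qquad P_{i,t}=Q_{i,t}/G_{i,t},\qquad \Phi_{i,t}(\nu)=\nu Q_{i,t}/\nu(G_{i,t}).$$
Write $\Phi_t=\Phi_{t-1,t}$. The exact (prediction) filter is $\eta_t=\Phi_{0,t}(\eta_0)$. The set $\mathrm{Osc}_1(E)$ consists of the measurable functions with oscillation at most 1.

The bounds of [1] are expressed through
$$r_{i,t}=\sup_{x,y}\frac{G_{i,t}(x)}{G_{i,t}(y)},\qquad \beta(P)=\sup_{x,y,B}|P(x,B)-P(y,B)|.$$
We set
$$w_\ell=\sup_i r_{i,i+\ell}\,\beta(P_{i,i+\ell}),\qquad D=1+\sum_{\ell\ge1}w_\ell. \tag{1}$$
For a time-homogeneous model, $D$ is the constant in [1, eq. (62)]. We call a model *stable* if $\sup r_{i,t}<\infty$ and $D<\infty$.

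A *dictionary* is a finite set $\{\phi_1,\dots,\phi_J\}$ of probability densities with respect to a measure $\lambda$, satisfying $0<a\le\phi_j\le b$. Let $\kappa=b/a$, and let $\mathcal G$ be the convex hull of the dictionary. We identify densities with measures, and choose versions of the $\phi_j$ for which any linear relation that holds almost everywhere holds everywhere. The bias at the exact filter is
$$F=\sup_t\min_{g\in\mathcal G}\mathrm{KL}(\eta_t\|g). \tag{2}$$

## III. Leader Node Particle Filter Thresholds

### A. Particle Filter Description

The greedy fit to a probability measure $\mu$ starts from a dictionary element $g^1$. It chooses $g^{j+1}$ to maximize $\mu(\log g)$ over the segments joining $g^j$ to dictionary elements. The deficit $\Delta_j=\max_{g\in\mathcal G}\mu(\log g)-\mu(\log g^j)$ satisfies the standard recursion $\Delta_{j+1}\le(1-y)\Delta_j+\kappa^2y^2/2$ for all $y\in[0,1]$, by concavity and Taylor's formula [4]. Hence
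$$\Delta_k\le 2\kappa^2/k,\qquad k\ge2. \tag{3}$$

Let $S^N(\nu)$ denote the empirical measure of $N$ independent draws from $\nu$. The parametric leader node filter, called PF2 in [1], starts from $\eta_0^N=S^N(\eta_0)$. At each time $t\ge1$, independently of the past, a hand-off occurs with probability $q$.

- If there is no hand-off, then $\eta_t^N=S^N(\Phi_t(\eta_{t-1}^N))$.
- If there is a hand-off, the leader transmits the greedy fit $g_t=g^k$ to a measure $\mu_t$, and $\eta_t^N=S^N(g_t)$.

Our results hold both for $\mu_t=\Phi_t(\eta^N_{t-1})$, as in [1], and for $\mu_t=S^N(\Phi_t(\eta^N_{t-1}))$, as in [2].

### B. Main Results

For $c\ge1$ and $p>0$, let
$$\Gamma_p(c)=\Big(1-q+q\Big(\frac{1+c}2\Big)^p\Big)^{2/p},\qquad \Gamma_0(c)=\Big(\frac{1+c}2\Big)^{2q}.$$
The critical constants are
$$D_p(q)=1+\inf_{c>1}\frac{c^2}{\Gamma_p(c)-1},\qquad p\ge0. \tag{4}$$
They are nonincreasing in $p$, and
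$$D_2(q)=1+\frac3q,\qquad D_0(q)<1+\frac5q. \tag{5}$$
The equality follows from $4c^2-3(c+3)(c-1)=(c-3)^2$. For the inequality, take $c=2$ and use $\Gamma_0(2)-1\ge2q\log(3/2)$.

Theorem 1 is the lower bound.

**Theorem 1.** *Let $q\in(0,1]$, $p\ge0$ and $D^*>D_p(q)$. There exist a stable time-homogeneous model on a finite space, with $D<D^*$ and $\eta_t\equiv\eta$, a two-element dictionary containing $\eta$, an indicator function $h$, and constants $\delta>0$ and $s$, such that for all large $N$ and all $k\ge2$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\Pr\big\{|[\eta_t^N-\eta_t](h)|\ge\delta\big\}\ge\delta N^{-s/2}. \tag{6}$$
*Here $0<s<p$ if $p>0$, and $s=0$ if $p=0$. The transition matrix is primitive, and $b/a$ can be taken arbitrarily close to 1.*

Theorem 2 shows that there are no such examples below the threshold.

**Theorem 2.** *Let $q\in(0,1)$ and $p>0$. Consider a stable model with $D<D_p(q)$ and a finite dictionary, and suppose that every $\eta_t$ has a $\lambda$-density with values in $[a,b]$. There is a constant $C$, depending on the model, the dictionary, $p$ and $q$, such that for all $N\ge1$, $k\ge2$ and $h\in\mathrm{Osc}_1(E)$,*
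$$\sup_t\mathbb E\big\{|[\eta_t^N-\eta_t](h)|^p\big\}^{1/p}\le C\Big(\frac1N+\frac1k+F\Big)^{1/2}. \tag{7}$$

**Corollary 1.** *Let $q\in(0,1)$, $p\ge1$ and $k\ge N$. Consider stable models and finite dictionaries with $\eta_t\in\mathcal G$ for all $t$. The time-uniform $\mathbb L_p$ error is $O(N^{-1/2})$ if $D<D_p(q)$, and it tends to zero if $D<D_0(q)$. Neither threshold can be increased.*

Theorem 1 uses one fixed observation record. The next result shows that failure also occurs along almost every record of a very simple model. The state is $(V_t,Z_t)\in\{0,1\}\times\{\pm1\}$. The $V_t$ are independent with $\Pr\{V_t=1\}=1/10$, and a sensor reports $V_t$ with error probability $1/10$. The process $Z$ is independent of these and is never observed. It starts from the uniform law, and at each step it is kept with probability $\rho$ and otherwise redrawn uniformly. For every record, $\eta_t$ equals the stationary law $\eta$, and $D=1+9\rho/(1-\rho)$.

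**Theorem 3.** *In this model let $q\in(0,1]$ and $(3/4)^q<\rho<1$. Use the dictionary $\{\eta,(1+zf(v))\eta\}$ with $f(0)=1/4$ and $f(1)=3/4$, and let $h=\mathbf 1\{z=1\}$. There is $\delta>0$ such that, for almost every record drawn from the model, all large $N$ and all $k\ge2$,*
$$\limsup_{t\to\infty}\Pr\big\{|[\eta^N_t-\eta_t](h)|\ge\delta\ \big|\ \text{record}\big\}\ge\delta.$$

## IV. Stability Analysis and Proofs

The letter $C$ denotes finite constants that do not depend on $N$, $k$ or $t$. We use two known results.

**Lemma 1** (Del Moral [5, Theorem 7.4.4]). *Start from $S^N(\nu)$ at time $i$, apply $S^N\circ\Phi_j$ for $j=i+1,\dots,t$, and call the result $\mu$. For $p\ge1$ and $h\in\mathrm{Osc}_1(E)$,*
$$\mathbb E\{|[\mu-\Phi_{i,t}(\nu)](h)|^p\}^{1/p}\le \frac{C_p}{\sqrt N}\sum_{j=i}^t r_{j,t}\beta(P_{j,t})\le\frac{C_pD}{\sqrt N},$$
*where $C_p$ depends only on $p$.*

By Jensen's inequality the bound extends to $0<p<1$, and it remains valid if the last sampling step is omitted. It therefore covers both choices of $\mu_t$.

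**Lemma 2** (see [11]). *For any Markov kernel $P$ and probability measures $\nu,\mu$, we have $\chi^2(\nu P\|\mu P)\le\beta(P)\chi^2(\nu\|\mu)$.*

### A. Amplification by Repeated Fitting

Our examples are *marked models*. A state is a pair $(v,z)$, where $v$ belongs to a finite set of sites and $z\in\{\pm1\}$ is a mark. The kernel is
$$Q((v,z),(v',z'))=K(v,v')\mathbf 1\{z'=z\}+\tfrac12K'(v,v').$$
Here $K$ and $K'\ne0$ are nonnegative matrices, $K+K'$ is primitive, and $\pi(K+K')=\pi$ for a probability vector $\pi$. Thus $K$ keeps the mark and $K'$ redraws it. We take $G=Q(1)$ and $M=Q/G$, so that $M$ is primitive.

Let $\eta_0=\eta$ be the product of $\pi$ and the uniform law on marks. For a function $f$ of the site with $|f|\le1$, direct multiplication gives
$$\Phi_{0,\ell}((1+zf)\eta)=(1+zH^\ell f)\eta,\qquad Hf(v')=\sum_v\frac{\pi(v)K(v,v')}{\pi(v')}f(v). \tag{8}$$
In particular $\eta_t\equiv\eta$. Note that $H$ is a nonnegative matrix with $H1\le1$.

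Fix a nonzero $f$ with $0\le f<1$, and take the dictionary $\{\eta,(1+zf)\eta\}$ with $\lambda=\eta$. The second greedy step already searches all of $\mathcal G$. For every $k\ge2$ the fit to $\mu$ is therefore $(1+\alpha zf)\eta$, where the *weight* $\alpha$ maximizes $\mu(\log(1+\alpha zf))$ over $[0,1]$.

The gaps between hand-offs are independent, with law $q_\ell=q(1-q)^{\ell-1}$. Define the gain over a gap of length $\ell$ by
$$\gamma_\ell=\pi(fH^\ell f)/\pi(f^2).$$
The gains are bounded above. We assume in this subsection that $\gamma_\ell\ge e^{-C\ell}$.

**Lemma 3.** *Let $\alpha,\alpha'$ be the weights at two consecutive hand-offs, $\ell$ steps apart. Fix $\tau\in(0,1/2)$ and put $\tilde\gamma_\ell=(1-2\tau)\gamma_\ell$.*

*(i) There are $\delta_0\in(0,1)$ and $C$ such that, for all $\ell$ and $\alpha>0$,*
$$\Pr\{\alpha'<\tilde\gamma_\ell(\alpha\wedge\delta_0)\mid\alpha,\ell\}\le\frac{C}{N\tilde\gamma_\ell^2(\alpha\wedge\delta_0)^2}. \tag{9}$$

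*(ii) For each $R>0$ there is $c_R>0$ such that $\Pr\{\alpha'\ge R/\sqrt N\mid\alpha,\ell=1\}\ge c_R$ for all large $N$ and all $\alpha\in[0,1]$.*

*Proof:* Let $\mu$ be the measure fitted at the second hand-off, and let $\psi(y,\mu)=\mu(zf/(1+yzf))$. By concavity, $\psi(y,\mu)>0$ implies $\alpha'\ge y$.

(i) Put $y=\tilde\gamma_\ell(\alpha\wedge\delta_0)$, with $\delta_0$ so small that $y\le1/2$ and $y^2\le\tau$ for all $\ell$. Let $\nu=(1+\alpha zH^\ell f)\eta$. Averaging over the mark gives
$$\psi(y,\nu)=\pi\Big(\frac{f(\alpha H^\ell f-yf)}{1-y^2f^2}\Big)\ge\pi(f^2)\Big(\alpha\gamma_\ell-\frac y{1-\tau}\Big)\ge\tau\pi(f^2)\gamma_\ell(\alpha\wedge\delta_0).$$
By (8) and Lemma 1, $\mathbb E|\psi(y,\mu)-\psi(y,\nu)|^2\le C/N$. Chebyshev's inequality gives (9).

(ii) Part (i) settles the range $\alpha\ge R'/\sqrt N$ for a large constant $R'$. In the remaining range we use $\psi(y,\mu)\ge\mu(zf)-2y$, which holds for $y\le1/2$. It thus suffices to bound $\Pr\{\sqrt N\mu(zf)>2R\}$ from below.

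By compactness we may work along a sequence with $\sqrt N\alpha\to\alpha_*\in[0,R']$. For $\hat\eta=S^N((1+\alpha zf)\eta)$ we have
$$\Phi_1(\hat\eta)(zf)=\hat\eta(zKf)/\hat\eta(G).$$
The denominator tends to 1 in probability. By the central limit theorem for bounded triangular arrays, $\sqrt N\hat\eta(zKf)$ has a normal limit with mean $\alpha_*\pi(fKf)\ge0$ and variance $\pi((Kf)^2)$. This variance is positive, because $\pi(fKf)=\gamma_1\pi(f^2)>0$. A further sampling step only adds an independent centred normal variable to the limit. The required lower bound follows. ■

**Lemma 4.** *Let $h=\mathbf 1\{z=1\}$.*

*(a) If $p>0$ and $\sum_\ell q_\ell\gamma_\ell^p>1$, then (6) holds for some $\delta>0$ and $s\in(0,p)$.*

*(b) If $\sum_\ell q_\ell\log\gamma_\ell>0$, then (6) holds for some $\delta>0$ with $s=0$.*

*In both cases the time average in (6) satisfies the bound for all $T\ge T_N$, where $T_N$ does not depend on $k$ or on the initial particles.*

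*Proof:* Let $\alpha_n$ be the weight at the $n$th hand-off. Throughout, $N$ is large.

(a) Choose $L$ and $\tau$ so that the convex function $u\mapsto(1-\tau)\sum_{\ell\le L}q_\ell\tilde\gamma_\ell^{\,u}$ exceeds 1 at $u=p$. It is less than 1 at $u=0$, so it equals 1, with positive derivative, at some $s_0\in(0,p)$. Thus
$$q_\ell^*=(1-\tau)q_\ell\tilde\gamma_\ell^{\,s_0},\qquad \ell\le L,$$
is a probability law under which $\log\tilde\gamma_\ell$ has positive mean. Choose $R$ so that the right side of (9) is at most $\tau$ whenever $\ell\le L$ and $\alpha\wedge\delta_0\ge R/\sqrt N$.

For a string $(\ell_1,\dots,\ell_j)$ with entries at most $L$, put $y_i=RN^{-1/2}\tilde\gamma_{\ell_1}\cdots\tilde\gamma_{\ell_i}$. Call the string *good* if
$$y_0\le y_i<\delta_0\ \ (i<j),\qquad y_j\ge\delta_0,\qquad j\le n_N=\lceil C_1\log N\rceil.$$
A random walk with positive drift has a positive probability of never falling below its starting point. Together with the law of large numbers, this shows that the good strings have total $q^*$-probability at least $1/C$ when $C_1$ is large.

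Start from a weight at least $y_0$, and fix a good string. Consider the event that the next gaps follow the string and that the successive weights are at least $y_1,\dots,y_j$. By (9), its probability is at least
$$\prod_{i\le j}(1-\tau)q_{\ell_i}=(y_0/y_j)^{s_0}\prod_{i\le j}q^*_{\ell_i}\ge C^{-1}N^{-s_0/2}\prod_{i\le j}q^*_{\ell_i}.$$
No good string is a prefix of another, so these events are disjoint. By Lemma 3(ii), the level $y_0$ is reached in one hand-off with probability at least $qc_R$.

Hence, given the past up to any fit, one of the next $n_N+1$ weights is at least $\delta_0$ with probability at least $N^{-s_0/2}/C$. Fix $s\in(s_0,p)$, which absorbs the factor $n_N+1$. For large $n$, the expected fraction of $\alpha_1,\dots,\alpha_n$ that are at least $\delta_0$ is then at least $N^{-s/2}/C$.

(b) Choose $\tau$ with $\sum q_\ell\log\tilde\gamma_\ell>0$. Since $\gamma_\ell\ge e^{-C\ell}$ and the gaps have geometric tails, there is $u\in(0,2]$ with $\theta_0=\sum q_\ell\tilde\gamma_\ell^{-u}<1$. Define
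$$U(\alpha)=\max(\alpha\wedge\delta_0,\,R/\sqrt N)^{-u}.$$

Suppose first that $\alpha\ge R/\sqrt N$. Outside the event in (9), we have $U(\alpha')\le\tilde\gamma_\ell^{-u}U(\alpha)+\delta_0^{-u}$. On that event, $U(\alpha')\le(\sqrt N/R)^u$. Its probability is at most the right side of (9) raised to the power $u/2$. Therefore
$$\mathbb E\{U(\alpha')\mid\alpha\}\le\big(1+(C/R^2)^{u/2}\big)\theta_0U(\alpha)+\delta_0^{-u}.$$
Fix $R\ge1$ so that the coefficient of $U(\alpha)$ is less than 1.

If instead $\alpha<R/\sqrt N$, then $U(\alpha)$ is the maximum of $U$. By Lemma 3(ii), $U(\alpha')\le2^{-u}U(\alpha)$ with probability at least $qc_{2R}$.

Combining the two cases gives $\mathbb EU(\alpha_{n+1})\le\theta_1\mathbb EU(\alpha_n)+\delta_0^{-u}$, with $\theta_1<1$ independent of $N$. Since $U\le N^{u/2}$, we obtain $\mathbb EU(\alpha_n)\le C$ for $n\ge C\log N$. Markov's inequality then gives $\delta_1>0$, independent of $N$, with $\Pr\{\alpha_n\ge\delta_1\}\ge1/2$ for these $n$.

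It remains, in both cases, to pass from weights to errors. At a hand-off with weight $\alpha$, the error $[\eta_t^N-\eta](h)$ has conditional mean $\alpha\pi(f)/2$ and variance at most $1/(4N)$. Moreover, the first $\lfloor qT/2\rfloor$ hand-offs occur by time $T$ with probability tending to 1. These two facts give (6). None of the estimates depends on $k$ or on the initial particles. ■

### B. The Counterexamples

*Proof of Theorem 1:* By (4), we can choose $c>1$ and $x\in(0,1)$ such that
$$x\,\Gamma_p(c)>1,\qquad 1+\frac{c^2x}{1-x}<D^*. \tag{10}$$
Put $\sigma=(1+c)/2$. Since $\Gamma_p(c)\le\sigma^2<c^2$, we have $c^2x>1$.

*The model.* Let $m$ be large, and let $\omega>0$ be small. The sites are $\mathsf o$, $\mathsf a_0,\dots,\mathsf a_m$ and $\mathsf b_1,\dots,\mathsf b_m$. With $j^+=\min(j+1,m)$, the nonzero matrix entries are
$$K(\mathsf a_j,\mathsf a_{j^+})=x,\qquad K(\mathsf a_j,\mathsf b_{j^+})=(c^2-1)x,$$
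$$K'(\mathsf b_j,\mathsf o)=1,\qquad K'(\mathsf o,\mathsf a_0)=\omega,\qquad K'(\mathsf o,\mathsf o)=1-\frac{\omega(c^2-1)x}{1-x}.$$
The matrix $K+K'$ is primitive. Up to normalization, its left fixed vector is
$$\pi(\mathsf o)=1,\quad \pi(\mathsf a_j)=\omega x^j\ (j<m),\quad \pi(\mathsf a_m)=\frac{\omega x^m}{1-x},\quad \pi(\mathsf b_j)=(c^2-1)\pi(\mathsf a_j).$$
Take
$$f(\mathsf o)=0,\qquad f(\mathsf a_j)=\zeta(c+1)x^{-j/2},\qquad f(\mathsf b_j)=\zeta x^{-j/2}.$$
The gains depend on neither $\omega$ nor $\zeta>0$. Choosing $\zeta$ small makes $f<1$ and brings $b/a$ arbitrarily close to 1.

*The gains.* For any nonnegative function $f'$, definition (8) gives
$$Hf'(\mathsf a_j)=Hf'(\mathsf b_j)=f'(\mathsf a_{j-1})\quad(1\le j<m),\qquad Hf'(\mathsf a_m)=Hf'(\mathsf b_m)\ge xf'(\mathsf a_m).$$
We sum over the indices $j$, in units of $\omega\zeta^2\pi(\mathsf o)$.

- In $\pi(f^2)$, each index $0\le j<m$ contributes at most $2c(c+1)$, and index $m$ contributes $2c(c+1)/(1-x)$.
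- In $\pi(fH^\ell f)$, each index $\ell\le j<m$ contributes $c(c+1)^2x^{\ell/2}$, and index $m$ contributes at least $c(c+1)^2x^\ell/(1-x)$. All other terms are nonnegative.

Consequently
$$\gamma_\ell\ge\sigma\,\frac{(m-\ell)_+\,x^{\ell/2}+x^\ell/(1-x)}{m+1/(1-x)}. \tag{11}$$
The right side lies between $\sigma x^\ell/(\ell+1)$ and $\sigma$, and it tends to $\sigma x^{\ell/2}$ as $m\to\infty$. For $p>0$, the first inequality in (10) is equivalent to
$$\sum_\ell q_\ell(\sigma x^{\ell/2})^p=\frac{q\sigma^px^{p/2}}{1-(1-q)x^{p/2}}>1.$$
For $p=0$, it is equivalent to
$$\sum_\ell q_\ell\log(\sigma x^{\ell/2})=\log\sigma+\frac{\log x}{2q}>0.$$
By dominated convergence, the corresponding hypothesis of Lemma 4 holds for large $m$. Fix such an $m$. Then (6) holds for every small $\omega>0$.

*The stability constant.* First evaluate (1) at $\omega=0$. We have $G_{0,\ell}=1$ at $\mathsf o$ and at each $\mathsf b_j$. At each $\mathsf a_j$,
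$$G_{0,\ell}=1+(c^2x-1)(1+x+\dots+x^{\ell-1})\ge1.$$
This value is therefore $r_{0,\ell}$, and it is bounded in $\ell$.

Starting from $\mathsf a_j$, the mass that $Q^\ell$ places outside $\mathsf o$ is $c^2x^\ell$. Starting from $\mathsf o$ or $\mathsf b_j$, it is zero. The mass at $\mathsf o$ always carries a uniform mark. Hence $\beta(P_{0,\ell})=c^2x^\ell/r_{0,\ell}$, so that $w_\ell=c^2x^\ell$ and $D=1+c^2x/(1-x)<D^*$.

Each $r_{0,\ell}$ and $\beta(P_{0,\ell})$ is continuous in $\omega$, so we only need to control the tail of (1) uniformly. The identity
$$[\Phi_{0,n}(\mu)-\Phi_{0,n}(\nu)](h)=\frac{[\mu-\nu]\big(G_{0,n}\{P_{0,n}h-\Phi_{0,n}(\nu)(h)\}\big)}{\mu(G_{0,n})}$$
shows that $\Phi_{0,n}$ is $2r_{0,n}\beta(P_{0,n})$-Lipschitz in total variation. The rows of $P_{0,\ell+n}$ are the images under $\Phi_{0,n}$ of the rows of $P_{0,\ell}$, and $r_{0,\ell+n}\le r_{0,\ell}r_{0,n}$. Thus
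$$w_{\ell+n}\le2r_{0,n}^2\,\beta(P_{0,n})\,w_\ell.$$
For some $n$ the coefficient is less than $1/2$ at $\omega=0$, and hence for all small $\omega$. The series (1) therefore converges uniformly near $\omega=0$, and $D<D^*$ for small $\omega>0$. Finally, $r_{0,\ell}$ is bounded for such $\omega$, by the Perron–Frobenius theorem. ■

*Proof of Theorem 3:* For any record and $t>i$, the function $G_{i,t}$ is a multiple of $G_i$. So $r_{i,t}=9$ and $\beta(P_{i,t})=\rho^{t-i}$, which gives the stated value of $D$.

During a run of observations equal to 1, the filter evolves as in the marked model with
$$K(v,v')=\rho\,G(v)\pi(v'),\qquad K'(v,v')=(1-\rho)G(v)\pi(v'),$$
where $\pi(1)=1/10$, $G(1)=5$ and $G(0)=5/9$. Here $H^\ell f=\rho^\ell/2$, $\pi(f)=3/10$ and $\pi(f^2)=9/80$. Therefore $\gamma_\ell=\frac43\rho^\ell$, and
$$\sum_\ell q_\ell\log\gamma_\ell=\log\tfrac43+q^{-1}\log\rho>0.$$
The observations are independent Bernoulli variables with parameter $0.18$, so almost every record contains infinitely many runs of ones of every length. By Lemma 4(b), each run of length $T_N$ yields a time at which the error is at least $\delta$ with probability at least $\delta$. ■

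### C. Stability Below the Threshold

We now assume the hypotheses of Theorem 2. We compare the particles with a flow that is exact between hand-offs. Let $\nu_0=\eta_0$ and $\nu_t^-=\Phi_t(\nu_{t-1})$. Let $\nu_t=g_t$ at a hand-off, and $\nu_t=\nu_t^-$ otherwise. Write
$$\nu_t=(1+e_t)\eta_t,\qquad \nu_t^-=(1+u_t)\eta_t.$$
For functions attached to time $t$, the symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\eta_t)$.

Let $L_{i,t}e$ be the density of $(e\eta_i)Q_{i,t}$ with respect to $\eta_iQ_{i,t}$, and let $A_{i,t}e=L_{i,t}e-\eta_t(L_{i,t}e)$. The $L_{i,t}$ form a semigroup of positive operators that fix constants, so the $A_{i,t}$ also form a semigroup. We have
$$\Phi_{i,t}((1+e)\eta_i)=\frac{1+L_{i,t}e}{1+\eta_t(L_{i,t}e)}\,\eta_t=\Big(1+\frac{A_{i,t}e}{1+\eta_t(L_{i,t}e)}\Big)\eta_t. \tag{12}$$
At a hand-off, $1+e_t\in[\kappa^{-1},\kappa]$. By (12), $1+e_t$ and $1+u_t$ lie in $[\kappa^{-2},\kappa^2]$ at all times.

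Put $\bar\eta=G_{i,t}\eta_i/\eta_i(G_{i,t})$, so that $\bar\eta P_{i,t}=\eta_t$ and $\bar\eta\le r_{i,t}\eta_i$. For bounded $e$, apply Lemma 2 to $\bar\eta$ and $(1+y(e-\bar\eta(e)))\bar\eta$ with $y$ small. This gives
$$\|A_{i,t}e\|^2\le\beta(P_{i,t})\mathrm{Var}_{\bar\eta}(e)\le w_{t-i}\|e\|^2. \tag{13}$$
Also $|\eta_t(L_{i,t}e)|=|\bar\eta(e)|\le C\|e\|$. With $\bar e_t=A_{t-1,t}e_{t-1}$, it follows from (12) that
$$\|u_t\|\le C\|e_{t-1}\|,\qquad \|u_t-\bar e_t\|\le C\|e_{t-1}\|^2. \tag{14}$$

The next lemma says that, to first order, the fit maps $u_t$ into the ball having the segment $[0,u_t]$ as a diameter.

**Lemma 5.** *Let $\varepsilon=(1/N+1/k+F)^{1/2}$. There are random variables $0\le\varepsilon_t\le C$ with $\mathbb E\varepsilon_t^p\le C\varepsilon^p$ such that, at every hand-off,*
$$\|e_t-u_t/2\|\le\|u_t\|/2+C(\varepsilon_t+\|u_t\|^2).$$

*Proof:* At a hand-off, let
$$\xi_t=\sup\big\{|[\mu_t-\nu_t^-](d/g)|:\ g\in\mathcal G,\ d\in\mathrm{span}\,\mathcal G,\ \|d\|_\infty\le1\big\}.$$
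At other times let $\xi_t=0$. Expand $d$ in a fixed basis of the span, and write $1/g=\sum_{n\ge0}(b-g)^n/b^{n+1}$. The function $(b-g)^n$ is a convex combination of at most $(n+1)^J$ fixed monomials in the $b-\phi_j$, each bounded by $(b-a)^n$.

Apply Lemma 1 to each product of a monomial and a basis function, conditionally on the hand-off times and the previous fit. For every $p'\ge1$, Minkowski's inequality gives
$$\mathbb E\{\xi_t^{p'}\}^{1/p'}\le\frac C{\sqrt N}\sum_{n\ge0}(n+1)^J(1-a/b)^n\le\frac C{\sqrt N}.$$
So $\varepsilon_t=\xi_t+k^{-1/2}+F^{1/2}$ has the required size.

Now fix a hand-off, and write $g,e,u$ for $g_t,e_t,u_t$. Relative entropy and $\chi^2$ are comparable for density ratios in $[\kappa^{-1},\kappa]$. Hence there is $g^\circ=(1+e^\circ)\eta_t\in\mathcal G$ with $\|e^\circ\|\le C\sqrt F$. Let $d=g^\circ-g$. Equivalence of norms on the span gives $\|d\|_\infty\le C(\|e\|+\varepsilon_t)$.

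By (3) and Taylor's formula along the segment from $g$ to $g^\circ$,
$$\mu_t(d/g)\le\frac{2\kappa^2}{ky}+\frac{y\|d\|_\infty^2}{2a^2},\qquad 0<y\le1.$$
Take $y=\min\{1,1/(\sqrt k\|d\|_\infty)\}$, and replace $\mu_t$ by $\nu_t^-$ at a cost of $\xi_t\|d\|_\infty$. Since $\int d\,\mathrm d\lambda=0$, we obtain
$$\Big\langle e-u,\frac{e-e^\circ}{1+e}\Big\rangle=\nu_t^-(d/g)\le C\varepsilon_t(\varepsilon_t+\|e\|).$$
Removing the term in $e^\circ$ gives
$$\Big\langle e-u,\frac e{1+e}\Big\rangle\le C\varepsilon_t(\varepsilon_t+\|e\|+\|u\|). \tag{15}$$
The left side is at least $\|e\|^2/\kappa-\kappa\|e\|\|u\|$, so $\|e\|\le C(\|u\|+\varepsilon_t)$. Put $B=\varepsilon_t+\|u\|^2$. Then
$$\Big\|e-\frac e{1+e}\Big\|\le\kappa\|e^2\|\le\kappa\big(\|e-e^\circ\|_\infty\|e\|+\|e\|_\infty\|e^\circ\|\big)\le CB.$$
Thus (15) yields $\langle e-u,e\rangle\le CB(\|u\|+B)$, and
$$\|e-u/2\|^2=\|u\|^2/4+\langle e-u,e\rangle\le(\|u\|/2+CB)^2.\qquad ■$$

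*Proof of Theorem 2:* Let $W_p=D_p(q)-1$, and choose $W$ with $D-1<W<W_p$.

*A contracting seminorm.* Define
$$|e|_t^2=\sum_{\ell\ge1}\|A_{t,t+\ell}e\|^2.$$
By (13), $|e|_t\le\sqrt W\|e\|$. Put $X=|\bar e_t|_t$ and $Y=\sqrt W\|\bar e_t\|$. Then $X\le Y$, and the semigroup property gives $|e_{t-1}|_{t-1}^2=X^2+Y^2/W$.

Let $R_t=\varepsilon_t+\|e_{t-1}\|^2$. Without a hand-off, (14) gives $\|e_t-\bar e_t\|\le CR_t$, so
$$|e_t|_t\le X+CR_t.$$
With a hand-off, (14) and Lemma 5 give $\|e_t-\bar e_t/2\|\le\|\bar e_t\|/2+CR_t$, so
$$|e_t|_t\le(X+Y)/2+CR_t.$$
In both cases
$$\|e_t\|\le\|\bar e_t\|+CR_t\le|e_{t-1}|_{t-1}+CR_t. \tag{16}$$

Apply definition (4) with $c=Y/X$, passing to the limit if $X=0$. Using $X\le Y$, we get
$$\Big[(1-q)X^p+q\Big(\frac{X+Y}2\Big)^p\Big]^{2/p}\le X^2+\frac{Y^2}{W_p}\le\frac{1+1/W_p}{1+1/W}\Big(X^2+\frac{Y^2}W\Big).$$
The last coefficient is less than 1. Let $\mathcal F_t$ denote the history up to time $t$. The hand-off decision at time $t$ is independent of $\mathcal F_{t-1}$, and $(y+y')^p\le(1+\tau)y^p+C_\tau y'^p$ for $y,y'\ge0$ and any $\tau>0$. Hence there is $\theta<1$ with
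$$\mathbb E\{|e_t|_t^p\mid\mathcal F_{t-1}\}\le\theta|e_{t-1}|_{t-1}^p+C\,\mathbb E\{R_t^p\mid\mathcal F_{t-1}\}. \tag{17}$$

*Small errors.* Fix a block length $m$ and put $\bar\varepsilon_t=\varepsilon_{t+1}+\dots+\varepsilon_{t+m}$. The $e_j$ are uniformly bounded, so (16) gives $\|e_j\|\le C(\|e_{j-1}\|+\varepsilon_j)$. Consequently $R_j\le C_m(\|e_t\|^2+\bar\varepsilon_t)$ for $t<j\le t+m$. Using (17) $m-1$ times and (16) once,
$$\mathbb E\{\|e_{t+m}\|^p\mid\mathcal F_t\}\le2^p\theta^{m-1}W^{p/2}\|e_t\|^p+C_m\|e_t\|^{2p}+C_m\mathbb E\{\bar\varepsilon_t^{\,p}\mid\mathcal F_t\}.$$
Choose $m$ so that the first coefficient is at most $1/4$. Set $\Lambda_*=1/(4C_m)$ and $\Lambda_t=\min(\|e_t\|^p,\Lambda_*)$. Then
$$\mathbb E\{\Lambda_{t+m}\mid\mathcal F_t\}\le\Lambda_t-\tfrac12\Lambda_t\mathbf 1\{\Lambda_t<\Lambda_*\}+C\,\mathbb E\{\bar\varepsilon_t^{\,p}\mid\mathcal F_t\}. \tag{18}$$

*Large errors.* If there is no hand-off in $(t,t+n]$, then (12) and (13) give $\|e_{t+n}\|\le C\sqrt{w_n}$. Since $w_n\to0$, we can fix a multiple $n$ of $m$ for which this forces $\Lambda_{t+n}\le\Lambda_*/2$. Such a gap has probability $(1-q)^n>0$.

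Use this observation on $\{\Lambda_t=\Lambda_*\}$, and iterate (18) on the complement. The result is
$$\mathbb E\Lambda_{t+n}\le\big(1-\tfrac12(1-q)^n\big)\mathbb E\Lambda_t+C\varepsilon^p.$$
Because $e_0=0$, we have $\mathbb E\Lambda_t\le C\varepsilon^p$ for $t<n$, and hence for all $t$. Boundedness of $e_t$ gives $\|e_t\|^p\le C\Lambda_t$. Finally,
$$|[\eta_t^N-\eta_t](h)|\le|[\eta_t^N-\nu_t](h)|+\|e_t\|.$$
Lemma 1, applied from the most recent hand-off or from time 0, bounds the $p$th moment of the first term by $CN^{-p/2}$. This proves (7). ■

*Proof of Corollary 1:* The first claim is Theorem 2 with $F=0$. For the second, the functions $(\Gamma_p(c)-1)/c^2$ extend continuously to $c\in[1,\infty]$. As $p\downarrow0$ they decrease to the corresponding function for $p=0$, because $q<1$. Dini's theorem gives $D_p(q)\to D_0(q)$. So if $D<D_0(q)$, Theorem 2 applies with some small exponent. Errors are bounded by 1, so convergence follows in every $\mathbb L_p$. Both thresholds are sharp by Theorem 1. ■

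## V. Discussion

The two hand-off schemes of [1] behave differently. Under mixing conditions, subsampling converges uniformly in time without any relation between $q$ and $D$ [2]. For mixture fitting, the worst-case $\mathbb L_2$ guarantee holds up to three hand-offs per $D-1$ time steps on average, and no further. A richer dictionary can also do harm. In each of our examples the one-element dictionary $\{\eta\}$ gives the Monte Carlo rate, by Lemma 1, and the failure is caused by adding a single density.

The constants $D_p(q)$ also describe the gradual loss of accuracy. Let $0<s<p$ in the setting of Corollary 1. If $D<D_s(q)$, Theorem 2 and the boundedness of the error give the $\mathbb L_p$ rate $N^{-s/(2p)}$. By Theorem 1, this rate can fail just above $D_s(q)$. In the examples above $D_0(q)$, the proof of Lemma 4(b) shows that an error of constant size appears after only $O(\log N)$ hand-offs.

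The thresholds are worst-case statements, and a particular model with large $D$ may behave well. We have not decided the boundary cases $D=D_p(q)$. Theorem 2 does not cover $q=1$ or infinite dictionaries, although the counterexamples limit any theorem that would cover them. Theorem 3 concerns the worst times within a typical record, and makes no claim about errors averaged over records, which are the subject of [6].

## VI. Conclusions

Stability of the exact filter and a well specified mixture class do not together guarantee time-uniform convergence of the parametric leader node particle filter. For finite dictionaries with bounded density ratios and $0<q<1$, the bias term of [1] can be evaluated at the exact filter when $D<D_p(q)$, and finite-state examples show that this range cannot be extended beyond its endpoint. In mean square the threshold is $q(D-1)=3$.
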